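\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Worst-Case Bounds for Minimax Chamberlin-Courant and $r$-Borda Committees in Euclidean Dimension Seven and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well $k$ out of $m$ candidates can represent every voter when rankings come from distances in $\mathbb{R}^d$. For fixed $d\ge3$, Sonar, Suri and Xue obtained minimax score $O((m/k)\log k)$ under the Chamberlin-Courant rule and $O((r^2m/k)\log k)$ under the $r$-Borda rule. For every fixed $d\ge7$ and all $1\le r\le k/2$, we determine the worst-case $r$-Borda score up to a factor $1+o(1)$ as $k$ and $m/k$ grow. It is $(\lceil d/2\rceil-1)(rm/k)\ln k$ when $r=o(\log k)$, it is $r^2m/(2k)$ when $r/\log k\to\infty$, and an explicit convex program gives it in between. The same program gives the worst case of every nonnegative weighted sum of the ranks of a voter's $O(\log k)$ favorite members. The upper bounds hold for all $d\ge3$, and one committee, found in randomized polynomial time, meets them for all these rules at once.
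\end{abstract}

\section{Introduction}

In a multiwinner election, each voter ranks $m$ candidates, and $k$ of the candidates are to form a committee. The Chamberlin-Courant rule~\cite{CC}, or $1$-Borda, charges a voter the rank of its favorite committee member. The $r$-Borda rule charges the total rank of its $r$ favorite members. Both are \emph{ordered weighted average} (OWA) rules~\cite{SFL}: given nonnegative weights $w=(w_1,\dots,w_r)$, a voter pays $w_i$ times the rank of its $i$-th favorite member, summed over $i$. The \emph{minimax score} of a committee is the largest charge to any voter.

Sonar, Suri and Xue~\cite{SSX} showed that this score can always be kept small when voters and candidates are points of $\mathbb{R}^d$ and closer candidates are preferred. For fixed $d\ge3$, they achieve $O((m/k)\log k)$ under $1$-Borda and $O((r^2m/k)\log k)$ under $r$-Borda. Their lower bounds are $\Omega(m/k)$ and $\Omega(r^2m/k)$, and they propose OWA rules as a direction for further work. We ask for the exact asymptotics of the worst case.

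To state the answer, let
\[
D=\lceil d/2\rceil-1,\qquad L=D\ln k,\qquad I(g)=g-1-\ln g,
\]
and define
\begin{equation}\label{eq:B}
B_w(L)=\max\Big\{\sum_{i=1}^r w_i(g_1+\dots+g_i)\ :\ g_1,\dots,g_r\ge1,\ \ \sum_{i=1}^r I(g_i)\le L\Big\}.
\end{equation}

\medskip\noindent{\bf Remark:}
The members of a random committee appear along a voter's list with gaps of mean about $m/k$, and $I(g)$ is the large-deviation cost of stretching one gap by a factor $g$. Thus $(m/k)B_w(L)$ is the worst charge that arises at total cost $L$. Our lower bound builds elections in which \emph{every} committee leaves some voter this unlucky.

\subsection{Our Results}

In all statements $d$ is fixed, and $o(1)$ refers to $k\to\infty$ and $m/k\to\infty$.

\begin{enumerate}
\item For $d\ge7$ and every weight vector with $r=O(\log k)$, some election in $\mathbb{R}^d$ forces minimax score at least $(1-o(1))(m/k)B_w(L)$ (Theorem~\ref{thm:lower}).

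\item For $d\ge3$, a randomized polynomial-time algorithm finds one committee with score at most $(1+o(1))(m/k)B_w(L)$ for all weight vectors with $r\le k/2$ (Theorem~\ref{thm:upper}). The algorithm does not need to know the rule.

\item For $r$-Borda with $d\ge3$ and $r\le k/2$, this improves the bound of~\cite{SSX} to $O((rm/k)(r+\log k))$. For $d\ge7$ our guarantee is optimal up to a factor $1+o(1)$ over the entire range $1\le r\le k/2$ (Theorem~\ref{thm:borda}). In particular, the worst-case Chamberlin-Courant score for $d\ge7$ is
\[
\big(\lceil d/2\rceil-1+o(1)\big)\,\frac mk\,\ln k .
\]
\end{enumerate}

These are worst-case guarantees, not approximation ratios for individual elections. For $3\le d\le6$ we do not prove a matching lower bound when $r=O(\log k)$.

\section{Related Work}

Egalitarian committee rules under general preferences are studied in~\cite{AFGST}. For Euclidean preferences, Sonar et al.~\cite{SSX} obtain $1$-Borda committees from $\epsilon$-nets for balls~\cite{HW}, and $r$-Borda committees from $r$ such nets. The bound of Koml\'os, Pach and Woeginger~\cite{KPW} gives leading constant $d+1$ for $1$-Borda. Pach and Tardos~\cite{PT} proved that nets of size $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ are necessary for half-spaces in $\mathbb{R}^4$, and Kupavskii, Mustafa and Pach~\cite{KMP} showed that the constant grows linearly with $d$. Recently, Cao, Xiao and Zhao~\cite{CXZ} proved the lower bound $\log_2(1/\epsilon)/(9\epsilon)$ for balls in $\mathbb{R}^3$, and Hoshen and Samotij~\cite{HS} obtained the same order for lines in the plane. The order of the $1$-Borda bound is therefore known for $d\ge3$. These works do not determine its leading constant, and they concern only the first committee member on a voter's list.

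Our lower bound borrows two ideas. Rectangles that fix a prefix of one string and a suffix of another come from~\cite{PT}; see also the formulation by avoiding paths in~\cite[Lemma 2.1]{CXZ}. Saving a dimension by encoding one string additively and the other multiplicatively comes from~\cite{CXZ}. We use the rectangles twice. One copy makes an arbitrary committee look like a random sample, and the other lets a voter search that sample for unlikely patterns. Our algorithm follows the standard scheme of sampling and then repairing the failures, with a count of shallow ranges~\cite{CS,CF,CGKS}.

\section{Preliminaries}

A \emph{$d$-Euclidean election} consists of a set $\C$ of $m$ candidates and a set $V$ of voters, given as points of $\mathbb{R}^d$. Each voter ranks the candidates by increasing distance. No voter is equidistant from two candidates. (Some such assumption is needed: with arbitrary tie-breaking, every profile can be realized at a single point.)

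A \emph{weight vector} is a nonzero vector $w=(w_1,\dots,w_r)$ of nonnegative reals, and $|w|=\sum_i w_i$. For a committee $T$ of size $k\ge r$, let $\sigma_{v,i}(T)$ be the rank of the $i$-th favorite member of voter $v$. The \emph{$w$-score} of $T$ is $\max_{v\in V}\sum_{i}w_i\sigma_{v,i}(T)$.

Since $I$ is convex, $B_w$ is concave. The choice $g=(1+L,1,\dots,1)$ is feasible in~\eqref{eq:B}. Hence
\begin{equation}\label{eq:Bprop}
B_w(\lambda L)\le\lambda B_w(L)\quad(\lambda\ge1),\qquad B_w(L)\ge|w|L+\sum_i iw_i ,
\end{equation}
for any $L\ge0$. Also $I(g)/g\to1$, so for each $\eta>0$ there is a constant $C_\eta$ with
\begin{equation}\label{eq:Ilin}
g\le(1+\eta)I(g)+C_\eta\qquad(g\ge1).
\end{equation}

We use three known results.
\begin{enumerate}
\item[(F1)] Balls in $\mathbb{R}^d$ cut at most $O_d(M^{\lceil d/2\rceil}s^{O_d(1)})$ different subsets of size at most $s$ from a set of $M$ points~\cite{CS}.
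\item[(F2)] For fixed $d$ and $\eta>0$ there is a constant $C$ with the following property~\cite{LLS,HPS}. If $Z\subseteq\C$ is a uniformly random subset of a given size at least $Ck\ln k$, then with probability at least $0.9$ every ball $Q$ satisfies
\[
\left|\frac{|Q\cap\C|}{m}-\frac{|Q\cap Z|}{|Z|}\right|\le\eta\max\left\{\frac{|Q\cap\C|}m,\frac1k\right\}.
\]
\item[(F3)] If each edge of $K_{b,b}$ is kept independently with probability $\rho$, and $b\rho/\ln b\to\infty$, then a perfect matching survives with probability tending to $1$~\cite{ER}.
\end{enumerate}

\section{Lower Bound on the Minimax Score}

Fix $d\ge7$, so that $D\ge3$ and $2D+1\le d$. Fix $A>0$ and $0<\eta<1/20$, and let $w$ have length $r\le A\ln k$. We take an integer $h$ large in terms of $d,A,\eta$, and then take $k$ large in terms of these four constants. None of these thresholds depends on $w$. Put
\[
b=\lceil e^{(1+\eta)h}\rceil,\qquad U=\lceil4h^2/\eta^2\rceil .
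\]
A \emph{digit} is an element of $\{0,\dots,b-1\}$.

We split an optimal solution of~\eqref{eq:B} into rounds of bounded cost and build a gadget for one round. We then join the gadgets into an abstract election and place that election in $\mathbb{R}^{2D+1}$.

\paragraph{Rounds.}
Let $H(\mu,\nu)=\nu I(\mu/\nu)=\mu-\nu-\nu\ln(\mu/\nu)$, with $H(\mu,0)=\mu$. This function is convex and homogeneous of degree one, and so it is subadditive. Call $(\mu,\nu)$ \emph{admissible} if
\[
0<\nu\le\mu\le4h^2,\qquad \nu\le h^2,\qquad H(\mu,\nu)\le h .
\]

Let $g$ attain $B_w((1-2\eta)L)$. Lay segments of lengths $g_1,\dots,g_r$ end to end. Spread one unit of \emph{count} and $I(g_s)$ units of \emph{cost} uniformly over the $s$-th segment. Going from left to right, cut off a piece whenever its cost reaches $Dh$ or its count reaches $Dh^2$. Including a possible last incomplete piece, the number $t$ of pieces satisfies
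\[
t\le\frac{(1-2\eta)\ln k}{h}+\frac{A\ln k}{h^2}+1 .
\]
Write $D\mu_i$ for the length of piece $i$ and $D\nu_i$ for its count. Subadditivity gives $H(\mu_i,\nu_i)\le h$. Since $I(g)\ge g/2-1$, we get $\mu_i\le2h+2h^2$. Thus each $(\mu_i,\nu_i)$ is admissible.

Define
\[
\hat w_i=\sum_{s>D(\nu_1+\dots+\nu_i)}w_s,\qquad \beta=\sum_{i=1}^t\hat w_i\mu_i,\qquad \kappa_i=1+\Big\lfloor\frac{\hat w_i\mu_i}{|w|}\Big\rfloor\le1+4h^2 .
\]
The pieces $i$ with $D(\nu_1+\dots+\nu_i)<s$ cover the first $s$ segments, apart from a part of one piece. Together with~\eqref{eq:Bprop}, this gives
\begin{equation}\label{eq:beta}
D\beta\ge B_w((1-2\eta)L)-4Dh^2|w|\ge(1-3\eta)B_w(L).
\end{equation}
In particular $\beta\ge(1-3\eta)|w|\ln k$. For large $h$ and $k$, the bound on $t$ now yields
\begin{equation}\label{eq:t}
b^t\le k^{1-\eta/2},\qquad |w|t\le\eta\beta,\qquad |w|\sum_i\kappa_i\le(1+\eta)\beta .
\end{equation}

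\paragraph{Sampling gadget.}
A \emph{seed space} is a finite set $\Omega$ in which each element has a first and a second \emph{code}. Codes are strings of nonnegative integers of a common length, and either code determines the seed. A \emph{rectangle} is a pair of nonempty strings. It \emph{contains} a seed if the two strings are prefixes of the seed's first and second codes, respectively.

The next lemma says that, however values are assigned to the rectangles, a random seed sees what look like independent samples.

\begin{lemma}\label{lem:sample}
Let $\mathcal J$ be a finite set, let $\kappa_J$ for $J\in\mathcal J$ be positive integers, and let $\gamma>0$. There are a seed space $\Omega$, an integer $N_0$, and disjoint families $\R_J$ of $\kappa_JN_0$ rectangles with the following property.

Let $f:\bigcup_J\R_J\to\{0,\dots,U\}$ be arbitrary. For a uniformly random seed, let $n_J$ be the number of rectangles of $\R_J$ containing it, and let $s_J$ be the sum of their values. Then $(n_J,s_J)_{J\in\mathcal J}$ is within total variation distance $\gamma$ of the outcome of an \emph{ideal experiment} of this form:
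\begin{enumerate}
\item Draw, from some joint law, distributions $P_J$ on $\{0,\dots,U\}$. Their means $q_J$ are such that $\E q_J$ is the average of $f$ over $\R_J$.
\item Independently for each $J$, choose $n_J$ uniformly from $\{0,\dots,U\}$, and let $s_J$ be the sum of $n_J$ independent samples from $P_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a large integer $\ell$ and then a much larger integer $Q$. Give each $J$ its own set of $\kappa_J$ \emph{labels} in $\mathbb{Z}_Q$, with different sets disjoint. For $1\le i\le\ell$, a label $\lambda$ of $J$, and $u\in\mathbb{Z}_Q^\ell$, put into $\R_J$ the rectangle
\[
R(i,\lambda,u)=\big((u_1,\dots,u_i),\ (u_\ell,\dots,u_{i+1},u_i-\lambda)\big).
\]
Thus $N_0=\ell Q^\ell$.

Choose independent uniform strings $x,y^\circ\in\mathbb{Z}_Q^\ell$. For each $J$, independently create a number of \emph{slots} that is uniform in $\{0,\dots,U\}$. There are at most $N=U|\mathcal J|$ slots. Each slot $a$ independently receives a uniform position $i_a\in\{1,\dots,\ell\}$ and a uniform label $\lambda_a$ of its class $J$. To \emph{plant} slot $a$ is to overwrite entry $i_a$ of $y^\circ$ by $x_{i_a}-\lambda_a$. Let $y$ be the result of planting all slots in a fixed order.

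All probabilities are rational, so $(x,y)$ is a uniform element of a finite multiset $\Omega$. We use the codes $(x_1,\dots,x_\ell)$ and $(y_\ell,\dots,y_1)$, each followed by the index of the element in $\Omega$.

With probability at least $1-N^2/\ell-\ell\sum_J\kappa_J/Q$, the positions are distinct and no difference $x_i-y_i^\circ$ is a label. In that case the seed lies in exactly one rectangle per slot, and the value of that rectangle is
\[
F_a(y)=f\big(R(i_a,\lambda_a,\ x_{\le i_a}y_{>i_a})\big).
\]
If we replace $y$ by $y^\circ$ here, we get an ideal experiment. Indeed, given $(x,y^\circ)$, the values $F_a(y^\circ)$ are independent, and those of class $J$ have a common law $P_J$. The condition on $\E q_J$ holds because $x_{\le i}y^\circ_{>i}$ is uniform for each $i$.

It remains to compare the vectors $(F_a(y))_a$ and $(F_a(y^\circ))_a$ on the event that the positions are distinct. Condition on the numbers of slots and their labels, and plant the slots one at a time. Consider the step that plants slot $a$, and fix the positions of all other slots. The unused positions form at most $N$ intervals. Suppose $i=i_a$ lies in the interval $G$, and condition on $x$ and $y^\circ$ outside $G$.

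The values of the slots to the left of $G$ form a vector $\Phi$ that is a function of the entries of the second string in $G$. This function depends on neither $i$ nor the entries of $x$ in $G$. The values of all remaining slots, including $a$, are determined by $x$ and $y^\circ_{>i}$, and this step does not change them. Given $x$ and $y^\circ_{>i}$, the step changes the law of $\Phi$ from
\[
\mathrm{Law}(\Phi\mid y^\circ_{>i})\qquad\text{to}\qquad\mathrm{Law}(\Phi\mid y^\circ_i=x_i-\lambda_a,\ y^\circ_{>i}),
\]
where both laws refer to $\Phi$ before the step. Let $\delta_i$ be the expected total variation distance between them.

Since $x_i$ is uniform, Pinsker's inequality bounds $\delta_i^2$ by the conditional mutual information of $\Phi$ and $y_i^\circ$, given $y^\circ_{>i}$ and the entries outside $G$. By the chain rule, $\sum_{i\in G}\delta_i^2$ is at most the entropy of $\Phi$, which is at most $N\ln(U+1)$. Sum over the intervals and average over $i$. By Cauchy--Schwarz, one step costs at most $N\sqrt{\ln(U+1)/\ell}$ in total variation.

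The total error is at most $N^2\sqrt{\ln(U+1)/\ell}+2N^2/\ell+\ell\sum_J\kappa_J/Q$. This is below $\gamma$ for suitable $\ell$ and $Q$.
\end{proof}

We next bound the chance that many independent samples have a small sum.

\begin{lemma}\label{lem:tail}
Let $(\mu,\nu)$ be admissible, and for $q\ge0$ put
\[
n(q)=\max\Big\{0,\Big\lfloor\frac{\mu(1-q)}{q+\eta^2}\Big\rfloor\Big\}.
\]
Then $\mu/(q+\eta^2)-\mu-1\le n(q)\le U$. For any distribution on the nonnegative integers with mean $q$, the sum of $n(q)$ independent samples is at most $\nu$ with probability at least $e^{-h}h^{-8}$.
\end{lemma}

\begin{proof}
The bounds on $n(q)$ are immediate. For the last claim we may assume $0<q<1$. Let $a\ge1$ be the mean of a sample conditioned on being nonzero, so that a sample is nonzero with probability $q/a$. We have
\[
-n(q)\ln(1-q/a)\le\frac{n(q)\,q}{a(1-q)}\le\frac\mu a .
\]
Hence the number of nonzero samples is stochastically dominated by a Poisson variable of mean $\mu/a$.

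Let $u=\lfloor\lfloor\nu\rfloor/a\rfloor$, so that $\nu/a-2\le u\le\nu/a\le h^2$. By Stirling's bound, the Poisson variable equals $u$ with probability at least $e^{-H(\mu/a,u)}/(eh)$. Moreover,
\[
H(\mu/a,u)=H(\mu/a,\nu/a)+\int_u^{\nu/a}\ln\frac{\mu}{as}\,ds\le h+\int_0^2\ln\frac{4h^2}{s}\,ds=h+2+2\ln(2h^2).
\]
So there are at most $u$ nonzero samples with probability at least $e^{-h}/(4e^3h^5)$. Conditioned on this event, the sum has mean at most $au\le\lfloor\nu\rfloor$. By Markov's inequality it is then at most $\lfloor\nu\rfloor$ with probability at least $1/(h^2+1)$. The claim follows for large $h$.
\end{proof}

\paragraph{Matching gadgets.}
Apply Lemma~\ref{lem:sample} with $\gamma=1/U$ to the triples $J=(a,a',\kappa)$, where $a\ne a'$ are digits, $1\le\kappa\le1+4h^2$, and $\kappa_J=\kappa$. Let $\R^\kappa$ be the union of the families with third index $\kappa$. Its size is $\kappa\,b(b-1)N_0$. A rectangle of $\R_{(a,a',\kappa)}$ has \emph{type} $(a,a')$. No rectangle has type $(a,a)$.

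\begin{lemma}\label{lem:match}
Let $(\mu,\nu)$ be admissible, and give the rectangles of $\R^\kappa$ nonnegative integer loads with average $q$. For each seed $z$ one can choose a permutation $\pi_z$ of the digits so that:
\begin{enumerate}
\item for every $z$ and $a$, the rectangles of $\R^\kappa$ of type $(a,\pi_z(a))$ that contain $z$ have total load at most $\nu$;
\item for uniform $z$ and $a$, the expected number of these rectangles is at least $(1-2\eta)\mu/(q+\eta^2)-\mu-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncate the loads at $U$. This does not increase $q$, and it does not affect the first condition because $U>\nu$. Give load zero to the rectangles outside $\R^\kappa$.

For a given seed, call a permutation \emph{light} if it meets the first condition. The identity is always light. The \emph{value} of $\pi$ is the average over $a$ of $\min\{U,n_{(a,\pi(a),\kappa)}\}$, where fixed points contribute zero. Let $\pi_z$ be a light permutation of maximum value. This maximum lies in $[0,U]$ and is a function of $(n_J,s_J)_J$. Passing to the ideal experiment therefore changes its expectation by at most $1$.

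In the ideal experiment, condition on the distributions $P_J$. Call a type \emph{good} if its index $J$ has $n_J=n(q_J)$ and $s_J\le\nu$. By Lemma~\ref{lem:tail}, the types are good independently, each with probability at least
\[
\rho=e^{-h}h^{-8}/(U+1).
\]
Discard good types independently so that each type remains with probability exactly $\rho$. Also include each pair $(a,a)$ independently with probability $\rho$. The result is the random graph of (F3), and $b\rho/\ln b\to\infty$ as $h\to\infty$. So it has a perfect matching with probability at least $1-\eta$.

Choose a perfect matching uniformly whenever one exists. It is a light permutation, and by symmetry it contains any given pair with probability at least $(1-\eta)/b$. The expected maximum value is thus at least $(1-\eta)(1-1/b)\ge1-2\eta$ times the average of $n(q_J)$ over the $b(b-1)$ types. By Lemma~\ref{lem:tail} and Jensen's inequality, that average has expectation at least $\mu/(q+\eta^2)-\mu-1$.
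\end{proof}

\paragraph{The abstract election.}
There is a voter for every tuple
\[
v=(z_1,\dots,z_D;\ y;\ x^1,\dots,x^D),
\]
where the $z_j$ are seeds and $y,x^1,\dots,x^D$ are strings of $t$ digits. A \emph{block} of round $i\in\{1,\dots,t\}$ and track $j\in\{1,\dots,D\}$ is a choice of values for
\[
(z_{j'})_{j'\ne j},\qquad x^j_1,\dots,x^j_{i-1},\qquad y_{i+1},\dots,y_t .
\]
Each voter agrees with exactly one block of each round and track.

Each block of round $i$ has one candidate for every rectangle $R\in\R^{\kappa_i}$. A voter \emph{approves} this candidate if it agrees with the block, $R$ contains $z_j$, and $R$ has type $(y_i,x^j_i)$. The number of candidates in round $i$ is proportional to $\kappa_i$. The seed space does not depend on $k$, so by~\eqref{eq:t} the total number of candidates is $m_0=O(tb^t)=o(k)$.

\begin{lemma}\label{lem:voter}
Give the candidates nonnegative integer loads with average at most $\eta$. Then some voter has the following two properties. For every $i$, the candidates it approves in round $i$ have total load at most $D\nu_i$. The numbers $M_i$ of these candidates satisfy
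\[
\sum_i\hat w_iM_i\ge(1-6\eta)D\beta/\eta .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:match} to each block, using $(\mu_i,\nu_i)$ in round $i$. Choose the seeds and $y$ uniformly and independently. For each track $j$ and for $i=1,\dots,t$ in turn, the data chosen so far determine a block. Set $x^j_i=\pi_{z_j}(y_i)$, using the permutations of that block. The resulting voter always has the first property.

For fixed seeds, the map $(x^j_{<i},y_{\ge i})\mapsto(x^j_{\le i},y_{>i})$ is a bijection, because the permutation depends only on the digits that stay unchanged. By induction, $(x^j_{<i},y_{\ge i})$ is uniform and independent of the seeds. Hence the block, the seed $z_j$ and the digit $y_i$ are uniform and independent.

Let $q_i$ be the average load in round $i$. Lemma~\ref{lem:match} and Jensen's inequality over the blocks of that round give
\[
\E M_i\ge D\Big(\frac{(1-2\eta)\mu_i}{q_i+\eta^2}-\mu_i-2\Big).
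\]
We have $\sum_i\kappa_iq_i\le\eta\sum_i\kappa_i$ and $\hat w_i\mu_i\le|w|\kappa_i$. By Cauchy--Schwarz and~\eqref{eq:t},
\[
\sum_i\frac{\hat w_i\mu_i}{q_i+\eta^2}\ge\frac{\beta^2}{|w|\sum_i\kappa_i(q_i+\eta^2)}\ge\frac{\beta}{\eta(1+\eta)^2}.
\]
Finally, $\sum_i\hat w_i\le|w|t\le\eta\beta$, and so
\[
\E\sum_i\hat w_iM_i\ge D\beta\Big(\frac{1-2\eta}{\eta(1+\eta)^2}-1-2\eta\Big)\ge\frac{(1-6\eta)D\beta}\eta.\qedhere
\]
\end{proof}

\paragraph{Euclidean embedding.}
To bound a $w$-score, we must control the order of the approved candidates as well as their set.

\begin{lemma}\label{lem:embed}
The voters and candidates can be placed in $\mathbb{R}^{2D+1}$ so that each voter is strictly closer to the candidates it approves than to all others. Among its approved candidates, it is strictly closer to those of earlier rounds.
\end{lemma}

\begin{proof}
Track indices are taken modulo $D$. For a voter $v$, let $u^j$ be the concatenation, in a fixed order, of codes of the seeds $z_{j'}$ with $j'\ne j$. Use the second code for $j'=j-2$ and the first code otherwise. These strings have a common length $P$. Since $D\ge3$, the first code of $z_j$ occurs in $u^{j+1}$ and its second code occurs in $u^{j+2}$. Therefore $v$ approves a given candidate $c$ of round $i$ and track $j$ exactly when it passes these tests:
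\begin{enumerate}
\item[(a)] $y_i,\dots,y_t$ have prescribed values $y_i^*,\dots,y_t^*$;
\item[(b)] $u^j$ and $x^j_1,\dots,x^j_i$ have prescribed values;
\item[(c)] for each $j'\in\{j+1,j+2\}$, the string $u^{j'}$ has a prescribed prefix, of some length $p_{j'}\ge1$.
\end{enumerate}

Let $E_s=(10b)^s$ and let $\Lambda$ be large. Asymptotic notation in this proof refers to $\Lambda\to\infty$. Encode the voter by
\[
\alpha_j=\sum_{p=1}^Pu^j_p\Lambda^{(P+1-p)E_t}+\sum_{s=1}^tx^j_s\Lambda^{-E_s/10}\quad(1\le j\le D),\qquad \varphi=\Lambda^{\sum_sy_sE_s}.
\]
For the candidate $c$, let $\alpha^*_{j'}$ be the sum of those terms of $\alpha_{j'}$ that (b) or (c) prescribes. Put $\lambda_{j'}=\Lambda^{-2(P+1-p_{j'})E_t}$ for $j'\in\{j+1,j+2\}$, put $\lambda_j=1-\lambda_{j+1}-\lambda_{j+2}$, and let the other $\lambda_{j'}$ be zero. Let $\psi=\Lambda^{-E_i/2-\sum_{s\ge i}y_s^*E_s}$, and define
\[
F_c(v)=G+\sum_{j'=1}^D\lambda_{j'}(\alpha_{j'}-\alpha^*_{j'})^2,\qquad G=(\psi\varphi)^2-2\psi\varphi+\Lambda^{-E_i}.
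\]

Note that $(b-1)\sum_{s'<s}E_{s'}\le E_s/10$. If (a) fails, then $\psi\varphi\ge\Lambda^{0.4E_i}$ or $\psi\varphi\le\Lambda^{-1.4E_i}$, and in both cases $G>0$. If (a) holds, then $\Lambda^{-0.5E_i}\le\psi\varphi\le\Lambda^{-0.4E_i}$, so
\[
-2\Lambda^{-0.4E_i}\le G\le-\Lambda^{-0.5E_i}.
\]
Each of the three weighted squares is $O(\Lambda^{-2E_i})$ if the corresponding entries have their prescribed values. Otherwise the first wrong entry dominates, and the term is $\Omega(\Lambda^{-0.2E_i})$. Hence $F_c(v)>0$ if $v$ does not approve $c$, and
\[
-2\Lambda^{-0.4E_i}\le F_c(v)\le-\tfrac12\Lambda^{-0.5E_i}
\]
if it does. Since $0.4E_{i+1}>0.5E_i$, the numbers $F_c(v)$ are ordered as the lemma requires. Fix such a $\Lambda$.

It remains to turn these numbers into distances. Put
\[
X_v=(\alpha_2^2-\alpha_1^2,\dots,\alpha_D^2-\alpha_1^2,\ \alpha_1,\dots,\alpha_D,\ 1)\in\mathbb{R}^{2D}.
\]
Because $\sum_{j'}\lambda_{j'}=1$, there is a vector $Y_c\in\mathbb{R}^{2D}$, depending only on $c$, with
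\[
F_c(v)=(\psi\varphi-1)^2+\alpha_1^2+\langle X_v,Y_c\rangle .
\]
Place $c$ at $(\psi,\ \delta Y_c)$ and $v$ at $\big(1/\varphi,\ -X_v/(2\delta\varphi^2)\big)$. Their squared distance is $F_c(v)/\varphi^2+\delta^2\|Y_c\|^2$ plus a term that depends only on $v$. For small $\delta>0$, all the required strict inequalities hold.
\end{proof}

Combining the gadgets with this embedding proves the lower bound.

\begin{theorem}\label{thm:lower}
For every $d\ge7$, $A>0$ and $\epsilon>0$ there is a constant $K$ with the following property. For all $k\ge K$ and $m\ge Kk$, and every weight vector $w$ of length $r\le A\ln k$, there is a $d$-Euclidean election with $m$ candidates in which every size-$k$ committee has $w$-score at least $(1-\epsilon)(m/k)B_w(L)$.
\end{theorem}

\begin{proof}
Take $\lceil k/(\eta m_0)\rceil$ copies of the embedded election, far apart from one another. Their total number of candidates $m_1$ satisfies $k/\eta\le m_1\le(1+\eta)k/\eta$. Replace each candidate by $f=\lfloor m/m_1\rfloor$ nearby clones. For $m/k\ge\eta^{-2}$ we have $f\ge(1-2\eta)\eta m/k$. Add distant candidates to bring the total to $m$. Perturb the candidates slightly to remove ties, keeping the strict inequalities of Lemma~\ref{lem:embed}.

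Given a size-$k$ committee, let the load of an original candidate be the number of its clones in the committee. Some copy has average load at most $\eta$. Take the voter that Lemma~\ref{lem:voter} provides in that copy. Its first $f(M_1+\dots+M_i)$ choices include at most $D(\nu_1+\dots+\nu_i)$ members. So for each $s>D(\nu_1+\dots+\nu_i)$, its $s$-th favorite member has rank greater than $f(M_1+\dots+M_i)$. By the definition of $\hat w_i$ and~\eqref{eq:beta}, its charge is at least
\[
f\sum_i\hat w_iM_i\ge(1-2\eta)(1-6\eta)(1-3\eta)\,\frac mk\,B_w(L).
\]
Choose $\eta\le\epsilon/11$.
\end{proof}

\section{Approximation using Random Sampling}

We now match the lower bound. The algorithm samples most of the committee at random and reserves a few seats for voters whose gaps are too costly in the sense of~\eqref{eq:B}.

\begin{theorem}\label{thm:upper}
For every $d\ge3$ and $\epsilon>0$ there are a constant $K$ and a randomized polynomial-time algorithm with the following property. Given a $d$-Euclidean election with $k\ge K$ and $m\ge Kk$, the algorithm returns a size-$k$ committee. With probability at least $3/4$, this committee has $w$-score at most $(1+\epsilon)(m/k)B_w(L)$ simultaneously for all weight vectors of length $r\le k/2$.
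\end{theorem}

\begin{proof}
Fix a small $\eta>0$, and put
\[
M=\min\{m,\lceil k\ln^2k\rceil\},\qquad p=\frac{(1-2\eta)k}M,\qquad \ell=\lceil L^{2/3}\rceil .
\]
For large $K$ we have $p\le\eta$. Choose a uniformly random $M$-element set $Z\subseteq\C$. By (F2), with probability at least $0.9$ the following holds for all voters: an element with rank $\tau$ within $Z$ has rank at most
\begin{equation}\label{eq:rank}
\frac m{1-\eta}\Big(\frac\tau M+\frac\eta k\Big)
\end{equation}
within $\C$. (This is trivial if $Z=\C$.) Fix such a set $Z$.

Put each element of $Z$ into a set $S$ independently with probability $p$. With probability $1-o(1)$ we have $k/2\le|S|\le(1-\eta)k$.

For a voter, let $\tau_i$ be the rank within $Z$ of its $i$-th favorite element of $S$, with $\tau_0=0$. For the analysis, continue the coin tosses past the end of $Z$, so that every $\tau_i$ is defined. The gaps $\tau_i-\tau_{i-1}$ are independent geometric variables. They can be coupled with independent exponential variables $X_i$ of mean $1$ so that
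\[
p(\tau_i-\tau_{i-1}-1)\le X_i .
\]
Chernoff's bound gives $\Pr[X_1+\dots+X_i\ge ai]\le e^{-iI(a)}$ for $a\ge1$.

\emph{Late members.} The bisectors of the pairs in $Z$ form $O(M^{2d})$ cells, so the voters induce at most that many orders on $Z$. Since $\ell^2/\ln k\to\infty$, a union bound shows that, with probability $1-o(1)$, all voters satisfy
\begin{equation}\label{eq:late}
p\tau_i\le(1+2\eta)i\qquad(\ell^2\le i\le k/2).
\end{equation}

\emph{Early members.} For $1\le s\le\ell$ let
\[
a_s=\max\Big\{1,\frac{p(\tau_{s\ell}-\tau_{(s-1)\ell}-\ell)}\ell\Big\},\qquad\text{and let}\qquad J=\sum_{s=1}^\ell\ell\,I(a_s).
\]
The terms of $J$ are independent. By Chernoff's bound, each is stochastically dominated by an exponential variable of mean $1$. Hence $\E e^{(1-\eta)J}\le\eta^{-\ell}$, and since $\ell=o(L)$,
\[
\Pr[J>(1+3\eta)L]\le\eta^{-\ell}e^{-(1-\eta)(1+3\eta)L}\le k^{-(1+\eta)D}.
\]

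A voter's \emph{prefix} is the ordered list of its first $s_0=\lceil2\ell^2/p\rceil$ choices in $Z$. Here $s_0=(\ln k)^{O(1)}$. A set of $s_0$ points has $O(s_0^{2d})$ distance orders, so by (F1) there are at most $k^{D+1+o(1)}$ different prefixes. Call a prefix \emph{bad} if it contains at least $\ell^2$ elements of $S$ and has $J>(1+3\eta)L$. The expected number of bad prefixes is at most $k^{1-\eta+o(1)}$.

Add to $S$ the first $\ell^2$ entries of every bad prefix. By Markov's inequality, with probability $1-o(1)$ this adds at most $\eta k$ candidates. Fill the remaining seats arbitrarily to obtain $T$. (If there are too many candidates, return any committee.) All these steps take polynomial time, and all the events above hold together with probability at least $3/4$.

\emph{The score.} Assume these events. Fix a voter $v$, and let $\tau_i'\le\tau_i$ be the rank within $Z$ of its $i$-th favorite element of $T\cap Z$. We claim that there are $g_1,g_2,\ldots\ge1$ with
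\begin{equation}\label{eq:dom}
\sum_iI(g_i)\le(1+5\eta)L,\qquad p\tau'_i\le(1+2\eta)(g_1+\dots+g_i)\quad(i\le k/2).
\end{equation}
For $i\ge\ell^2$, the second inequality follows from~\eqref{eq:late} for any $g_i\ge1$. If the prefix of $v$ is bad, then $\tau'_i=i$ for $i\le\ell^2$, and we take all $g_i=1$.

Otherwise $J\le(1+3\eta)L$, because by~\eqref{eq:late} the prefix contains at least $\ell^2$ elements of the original sample $S$. Take $g_1=1+\ell a_1$, followed by $\ell$ copies of $a_2$, then $\ell$ copies of $a_3$, and so on up to $a_\ell$, and then ones. For $(s-1)\ell<i\le s\ell$ we have $\tau_i-i\le\tau_{s\ell}-s\ell$, so
\[
p\tau_i\le pi+\ell(a_1+\dots+a_s)\le(1+\eta)(g_1+\dots+g_i).
\]
Since $I(g_1)\le\ell a_1$, inequality~\eqref{eq:Ilin} gives $\sum_iI(g_i)\le(1+\eta)J+C_\eta\ell\le(1+5\eta)L$. This proves~\eqref{eq:dom}.

By~\eqref{eq:rank} and~\eqref{eq:dom},
\[
\sigma_{v,i}(T)\le(1+O(\eta))\,\frac mk\,(g_1+\dots+g_i)\qquad(i\le k/2).
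\]
For any $w$, the charge of $v$ is therefore at most $(1+O(\eta))(m/k)B_w((1+5\eta)L)$. Apply~\eqref{eq:Bprop} and take $\eta$ small.
\end{proof}

\subsection{The $r$-Borda Rule}

Write $B_r$ for $B_w$ when $w$ consists of $r$ ones. For this rule the restriction $r=O(\log k)$ can be removed from the lower bound.

\begin{theorem}\label{thm:borda}
Fix $d\ge3$, let $k\to\infty$ and $m/k\to\infty$, and let $1\le r\le k/2$. The guarantee of Theorem~\ref{thm:upper} for the $r$-Borda rule is $O((rm/k)(r+\log k))$. If $d\ge7$, then the largest optimal $r$-Borda score of a $d$-Euclidean election is $(1+o(1))(m/k)B_r(L)$, uniformly in $r$. This quantity equals
\[
(1+o(1))\,(\lceil d/2\rceil-1)\,\frac{rm}k\ln k\quad\text{if }r=o(\log k),\qquad (1+o(1))\,\frac{r^2m}{2k}\quad\text{if }\frac r{\log k}\to\infty .
\]
\end{theorem}

\begin{proof}
From $I(1+x)\ge x^2/(2(1+x))$ we get $g-1\le2I(g)+\sqrt{2I(g)}$. Together with Cauchy--Schwarz and~\eqref{eq:Bprop}, this gives
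\begin{equation}\label{eq:Br}
\frac{r(r+1)}2+rL\le B_r(L)\le\frac{r(r+1)}2+r\big(2L+\sqrt{2rL}\big).
\end{equation}
This proves the first statement and the estimate for large $r$. By~\eqref{eq:Ilin} we also have $B_r(L)\le r((1+\eta)L+C_\eta r)$ for every $\eta>0$, which proves the estimate for small $r$.

It remains to prove the lower bound uniformly in $r$. Given $\epsilon>0$, use~\eqref{eq:Br} to choose $A$ so that $r^2/2\ge(1-\epsilon)B_r(L)$ whenever $r>A\ln k$. Theorem~\ref{thm:lower} covers $r\le A\ln k$.

For larger $r$, put the candidates at the vertices of a regular $m$-gon, and let the voters be the $m$ rotations of a generic point of its plane. Each candidate receives each rank exactly once. For a size-$k$ committee, let $N_v(s)$ be the number of members among the first $s$ choices of $v$. Its average over the voters is $ks/m$. The charge of $v$ is $\sum_{s=0}^m\max\{0,r-N_v(s)\}$. By convexity, the average charge is at least
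\[
\sum_{s=0}^m\max\{0,r-ks/m\}\ge\frac{r^2m}{2k}\ge(1-\epsilon)\frac mkB_r(L).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

For fixed $d\ge7$ and large $k$ and $m/k$, the program~\eqref{eq:B} gives the worst-case minimax score of every $r$-Borda rule with $r\le k/2$ and of every OWA rule on $O(\log k)$ members. A single sampled and repaired committee attains all of these bounds.

Two gaps remain. First, the embedding stores the two codes of each seed on two other tracks, so it needs $D\ge3$. It does not give the leading constant for $3\le d\le6$. Second, for general weights our lower bound requires $r=O(\log k)$, although the upper bound holds up to $r=k/2$. Extending our construction to that range would require control of how voters rank the candidates they do not approve.

\end{document}
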